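\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jp}{J_{\parallel}}
\newcommand{\Jb}{J_{\gets}}

\title{Update orders with arbitrarily many density plateaus\\
in the exclusive queueing process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For three standard updates, Arita and Schadschneider described the density
profile of a diverging exclusive queue as a cut rarefaction wave with at most
two plateaus. We consider discrete-time updates that treat each customer once
per step, in an order given by an independent, stationary and ergodic
space-time field. We prove that the profile is always a cut rarefaction wave,
for a concave current-density relation lying between the parallel and the
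backward one. This is essentially all that can be said. Only densities
$\rho\ge1/4$ occur in the profile, and for each hopping probability $p<1$,
every such relation that stays a fixed fraction below the backward one at
these densities is realized there exactly by a mixing order. The profile can
therefore have any number of plateaus, even infinitely many. For $p=1$,
periodic orders already give arbitrarily many.
\end{abstract}

\section{Introduction}\label{sec:intro}

The state of a classical queue is a single number, which grows linearly once
customers arrive faster than they are served. A queue of pedestrians also has
a shape, because nobody can step forward before the person in front has made
room. The exclusive queueing process (EQP) of \cite{A,Y} models this by a
totally asymmetric simple exclusion process (TASEP) of varying length.

The sites $j=1,2,\dots$ are counted from the server, and $\tau_j\in\{0,1\}$ is
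the occupation of site $j$. We write $N$ for the number of customers and $L$
for the last occupied site, with $L=0$ for the empty queue. A newcomer is
placed on site $L+1$ with probability $\alpha$. A customer on site $j+1$ hops
to an empty site $j$ with probability $p$, and a customer on site $1$ leaves
with probability $\beta$. Throughout, $0<\alpha\le1$, $0<\beta<1$,
$0<p\le1$, and the queue is initially empty. In discrete time one must also
fix the order in which the customers move.

Stationary states were found in \cite{A,AY}, the time dependence was studied
in \cite{AS1}, and the parallel update with $p=1$ was solved in \cite{AS2}.
In \cite{AS3}, Arita and Schadschneider compared the parallel,
backward-sequential and continuous-time updates. Supported by simulations,
they conjectured that the profile in the divergent phase is a rarefaction wave
cut by the server and by the last customer. For all three updates this gives
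at most two plateaus, one at each end of the queue, and at most five
subphases. Later simulations showed that exponents on the critical line depend
on the update \cite{AS4}; see \cite{AS5} for a review. To our knowledge, no
update with a third plateau has been described.

Here we determine how far the picture of \cite{AS3} extends to other orders,
with the local rules unchanged. We allow every order that is statistically
homogeneous in the sense of Section~\ref{sec:update}. The cut rarefaction wave
survives, and the two discrete updates of \cite{AS3} are the extreme cases
(Theorem~\ref{thm:profile}). The bound on the number of plateaus does not
survive. For $p<1$, the current-density relation can be prescribed on
$[1/4,1]$, subject to concavity, the parallel lower bound and a strict form of
the backward upper bound (Theorem~\ref{thm:inverse}). It suffices to reverse
an arbitrarily small fraction of the pairs in the backward order. The
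resulting orders are mixing, but are not of finite range.

Several ideas come from earlier work. Hydrodynamics by subadditivity, without
knowledge of stationary states, follows Sepp\"al\"ainen \cite{S}; see
\cite{BGRS} for static random environments. Bahadoran and Bodineau \cite{BB}
showed that dilute static defects cut off the top of the TASEP current. Our
use of rare long ``highways'' on many scales is borrowed from H\"aggstr\"om
and Meester \cite{HM}, who realized all symmetric convex bodies as limit
shapes in stationary first passage percolation. They could choose all the
weights. Here the hopping attempts remain independent with the given
probability $p$, and only their order can be chosen.

Section~\ref{sec:update} introduces the updates and their current-density
relations, and Section~\ref{sec:profile} derives the density profile.
Section~\ref{sec:inverse} constructs updates with a prescribed current. The
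resulting subphases are described in Section~\ref{sec:subphases}, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Update rules}\label{sec:update}

\subsection{Homogeneous updates}

The step from time $t$ to $t+1$ begins with the possible arrival. Then every
customer, including the newcomer, is updated once. The order matters only for
customers on adjacent sites. We put $\eps(j,t)=1$ if a customer starting on
site $j+1$ is updated before a customer starting on site $j$, and
$\eps(j,t)=0$ otherwise. Every choice of these values comes from an ordering
of the sites. We also let $\eps(0,t)=1$ mean that a newcomer who finds the
queue empty is not updated until the next step.

An update is \emph{homogeneous} if $\eps$ is the restriction of a random field
on $\Z^2$ that is stationary and ergodic under the group of translations, and
is independent of the arrivals and of the hopping and service attempts.

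\subsection{Special cases}

The field $\eps\equiv1$ gives the parallel EQP and $\eps\equiv0$ the backward
EQP. For each density $0<\rho<1$, the corresponding TASEPs on $\Z$ have a
translation-ergodic stationary state, with respective currents
\cite{SSNI,RSSS}
\begin{equation}\label{eq:known}
\Jp(\rho)=\frac{1-\sqrt{1-4p\rho(1-\rho)}}2,\qquad
\Jb(\rho)=\frac{p\rho(1-\rho)}{1-p\rho}.
\end{equation}
We extend both functions to $[0,1]$ by continuity. The random shuffle update
\cite{WSS} is also homogeneous, as one sees by ordering the sites according to
independent uniform labels redrawn in each step. So is every field that is
periodic in space and time, once it is given a uniformly random offset.

\subsection{Heights and paths}

Consider first the TASEP on $\Z$, with empty sites arbitrarily far ahead. Let
$\xi(j,t)$ be independent Bernoulli($p$) variables, indicating an attempt to
hop from $j+1$ to $j$. The height $H_t(j)$ satisfies
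$H_t(j)-H_t(j-1)=\tau_j(t)$ and increases by one with each such hop. A hop
needs an attempt, a customer and a free target. These three conditions give
\begin{equation}\label{eq:rec}
H_{t+1}(j)=\min\bigl\{H_t(j)+\xi(j,t),\ H_t(j+1),\
H_{t+1-\eps(j,t)}(j-1)+1\bigr\}.
\end{equation}
Accordingly we give $\Z^2$ the following directed edges:
\[
\begin{array}{ll@{\qquad}ll}
(j,t)\to(j+1,t) & \text{cost }1, & (j,t)\to(j,t+1) & \text{cost }\xi(j,t),\\
(j,t)\to(j-1,t) & \text{cost }0, & (j+1,t)\to(j,t+1) & \text{cost }0,\\
 & & (j-1,t)\to(j,t+1) & \text{cost }2-\eps(j,t).
\end{array}
\]
For $u'-u=(\Delta,T)$ with $T\ge0$, let $d(u,u')=d_\eps(u,u')$ be the least
cost of a path from $u$ to $u'$. A minimizing path is called a geodesic.

Along each edge, $H$ increases by at most the cost. Tracing back minimizing
terms in \eqref{eq:rec} gives a path with equality. (If site $j$ is empty, one
of the first two terms is minimizing, so the tracing terminates.) Thus
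\begin{equation}\label{eq:var}
H_t(j)=\min_i\bigl[H_s(i)+d((i,s),(j,t))\bigr]\qquad(s\le t).
\end{equation}
The same holds on the half-line with a server and without arrivals. There
$\xi(0,t)$ is replaced by the Bernoulli($\beta$) service attempt, and the
third term of \eqref{eq:rec} is absent at $j=0$. The paths are confined to
$j\ge0$, and we denote their least cost by $d^+$.

Both $d$ and $d^+$ have the following properties.
\begin{itemize}
\item[(D1)] $\Delta_+\le d\le\Delta_++T$. Each edge that increases $j$ costs
at least $1$, so a geodesic stays within distance $T$ of the interval between
its first and last sites.
\item[(D2)] $d$ is $1$-Lipschitz in each of its four coordinates. Indeed,
horizontal and vertical edges cost at most $1$, and the first or last time
step of a path can be collapsed without raising the cost.
\item[(D3)] $d$ is nonincreasing in $\eps$. Changing all values of $\xi$ and
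$\eps$ in one time step changes $d$ by at most $1$, since a path crosses that
step at most once.
\end{itemize}

\subsection{The current-density relation}

We omit integer parts, which is harmless by (D2).

\begin{lemma}\label{lem:shape}
For every homogeneous update there is a nonrandom continuous concave function
$J$ on $[0,1]$, with $\Jp\le J\le\Jb$, such that
\[
g(\Delta,T)=\max_{0\le\rho\le1}\bigl[\rho\Delta+J(\rho)T\bigr]
\]
has the following properties. For integer $z=(\Delta,T)$ with $T\ge0$,
\begin{equation}\label{eq:inf}
g(z)=\inf_{n\ge1}\E\,d(0,nz)/n.
\end{equation}
Almost surely, for every $C$,
\begin{equation}\label{eq:shape}
d(u,u')=g(u'-u)+o(t)\quad\text{uniformly for }|u|,|u'|\le Ct.
\end{equation}
\end{lemma}

\begin{proof}
By Kingman's subadditive ergodic theorem \cite{K}, $d(0,nz)/n$ converges
almost surely. By (D2) the limit is invariant under all translations, so it is
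the constant on the right of \eqref{eq:inf}. This constant is subadditive in
$z$, and extends to a positively homogeneous convex Lipschitz function $g$.
Again by (D2), $d(0,u)=g(u)+o(|u|)$ almost surely.

Fix $\delta>0$. For large $n$, the event that
$|d(0,u)-g(u)|\le\delta|u|+n$ for all $u$ has probability above
$1-\delta^2$. By the ergodic theorem on $\Z^2$, for large $t$ every $u$ with
$|u|\le Ct$ lies within $O(\delta t)$ of an earlier point at which the
translated event holds. Together with (D2) this proves \eqref{eq:shape}.

Write $g(x)=g(x,1)$. Since $x_+\le g(x)\le x_++1$, convex duality gives the
stated form of $g$, with the continuous concave function
\begin{equation}\label{eq:J}
J(\rho)=\inf_x\,[g(x)-\rho x].
\end{equation}
Suppose that $H_0(0)=0$ and $H_0(i)=\rho i+o(|i|)$ with $0<\rho<1$. By (D1),
the minimum in \eqref{eq:var} for $H_t(0)$ is attained at $|i|=O(t)$. Hence
$H_t(0)/t\to J(\rho)$ by \eqref{eq:shape}. Applied to the stationary states,
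this identifies $J$ with \eqref{eq:known} for the two constant fields. The
general bounds follow from (D3).
\end{proof}

Since $J(\rho)\le p\rho$ and $\max J\ge\Jp(1/2)\ge p/4$, every maximizer of
$J$ is at least $1/4$.

\section{Density profiles in the divergent phase}\label{sec:profile}

\begin{theorem}\label{thm:profile}
For every homogeneous update there is a critical value $\alpha_c$ with
\begin{equation}\label{eq:ac}
\max J-(p-\beta)_+\le\alpha_c\le\max J.
\end{equation}
It is a function of $p$, $\beta$ and the field $\eps$, and is nonrandom if
$\eps$ is mixing. Put
\begin{equation}\label{eq:q}
q(x)=\max_{0\le\rho\le1}\bigl[\rho x+\min\{J(\rho),\alpha_c\}\bigr],
\qquad x\ge0.
\end{equation}
\begin{itemize}
\item[(i)] On the event $\alpha<\alpha_c$, the lengths $L_t$ are tight.
\item[(ii)] On the event $\alpha>\alpha_c$, let $V$ solve $q(V)=\alpha$. Then
almost surely $N_t/t\to\alpha-\alpha_c$, $L_t/t\to V$ and
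\[
\frac1t\sum_{1\le j\le xt}\tau_j(t)\longrightarrow
\int_0^{\min\{x,V\}}q'(y)\,dy\qquad(x\ge0).
\]
\item[(iii)] Both $\alpha_c$ and $V$ lie between their values for the parallel
and backward updates. Here $V=0$ if $\alpha\le\alpha_c$.
\end{itemize}
\end{theorem}

Thus the density at site $xt$ is $\rho(x)=q'(x)$ for $0<x<V$. It is
nondecreasing and starts from
$\rho_{\rm right}=\max\{\rho:J(\rho)\ge\alpha_c\}\ge1/4$. In particular $V$ is
well defined, and only the restriction of $J$ to $[1/4,1]$ enters
\eqref{eq:q}. For smooth strictly concave $J$, the profile is the inverse
function of $-J'$, truncated at the values $\rho_{\rm right}$ and $1$. This is
the cut rarefaction wave of \cite{AS3}.

A \emph{plateau} is a maximal open interval in $(0,V)$ on which the density is
constant. Plateaus in the interior of the wave come from corners of $J$.

\subsection{The server}

By Kingman's theorem, the limit
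\[
\alpha_c=\lim_{t\to\infty}d^+((0,0),(0,t))/t
\]
exists almost surely and in $L^1$. Arrivals and attempts are independent and
identically distributed in time, and independent of $\eps$. Therefore every
variable invariant under a nonzero time shift is almost surely a function of
$\eps$, and is constant if $\eps$ is mixing. This applies to $\alpha_c$.

\begin{lemma}\label{lem:half}
Almost surely \eqref{eq:ac} holds, $d^+((0,0),(xt,t))/t\to q(x)$ for all
$x\ge0$, and
\begin{equation}\label{eq:halfupper}
d^+(u,u')\le g(u'-u)+o(t)\quad\text{uniformly for }|u|,|u'|\le Ct.
\end{equation}
\end{lemma}

\begin{proof}
Move $u$ and $u'$ a distance $\delta t$ away from the server. Divide the
segment between them into a bounded number of pieces of duration less than
$\delta t/2$. By (D1), the geodesics of these pieces avoid $j=0$. Now
\eqref{eq:shape} and (D2) give \eqref{eq:halfupper} as $\delta\to0$. In
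particular $\alpha_c\le g(0)=\max J$.

Couple the service attempt with the Bernoulli($p$) variable that it replaces,
so that it is the smaller one with probability $(p-\beta)_+$. The law of large
numbers then gives the lower bound in \eqref{eq:ac}.

Finally, cut a path from $(0,0)$ to $(xt,t)$ at its last visit to $j=0$. The
remainder uses no service attempt. With \eqref{eq:shape} for the lower bound
and \eqref{eq:halfupper} for the upper bound, the required limit is
\[
\min_{0\le r\le1}\bigl[\alpha_cr+g(x,1-r)\bigr]
=\min_{0\le r\le1}\ \max_{0\le\rho\le1}
\bigl[\rho x+\alpha_cr+(1-r)J(\rho)\bigr].
\]
The last bracket is affine in $r$ and concave in $\rho$. Exchanging the
minimum and the maximum gives \eqref{eq:q}.
\end{proof}

\subsection{The tail}

Let $A_t$ be the number of arrivals up to time $t$. Let $Q_t(j)$ count the
customers who have left or stand on sites $\le j$. Then $Q_t(j)\le A_t$, with
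strict inequality exactly when $j<L_t$.

\begin{lemma}\label{lem:tail}
Let $s\le t$.
\begin{itemize}
\item[(a)] If $Q_s(i)+d^+((i,s),(j,t))<A_s$, then
$Q_t(j)\le Q_s(i)+d^+((i,s),(j,t))$.
\item[(b)] If $L_r\ge1$ for $s\le r<t$, then
\[
Q_t(j)+(j-L_t)_+\ge A_s-L_s+d^+((0,s),(j,t)).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fill all sites behind the queue with virtual customers. The height becomes
$\widetilde Q_r(j)=Q_r(j)+(j-L_r)_+$, and an arrival merely turns the first
virtual customer into a real one. Suppose $L_r\ge1$, and let $H'$ be the
result of one half-line step \eqref{eq:rec} applied to $\widetilde Q_r$. Real
customers move as in the EQP, because they are not affected by those behind
them. Virtual customers stay behind the real ones, and none of them is served.
Packing them again can only move them forward. Hence
\begin{equation}\label{eq:sandwich}
Q_{r+1}\le H'\le\widetilde Q_{r+1}.
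\end{equation}

By the first inequality, $Q$ increases by at most the cost along any edge
starting at a point $(k,r)$ with $k<L_r$. Under the hypothesis of (a),
induction along a geodesic shows that each of its points has
$Q_r(k)<A_s\le A_r$, and so is of this kind. This proves (a).

The second inequality and the monotonicity of \eqref{eq:rec} give
$\widetilde Q_t(j)\ge\min_i[\widetilde Q_s(i)+d^+((i,s),(j,t))]$. Since
$\widetilde Q_s(i)\ge A_s-L_s+i$, part (b) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}

(i) Suppose $L_t\ge1$, and let $s$ be the first time of the current busy
period. Then $L_s=1$ and $L_t\le t-s+1$. Lemma~\ref{lem:tail}(b) with $j=0$
gives
\[
A_t-A_s\ge d^+((0,s),(0,t)).
\]
Extend the arrivals to negative times. As $s\to-\infty$, the two sides divided
by $t-s$ tend to $\alpha$ and $\alpha_c$. On the invariant event
$\alpha<\alpha_c$, the largest $t-s$ satisfying the inequality is therefore
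finite. Its law does not depend on $t$, which proves tightness.

(ii) We first bound the outflow. Fix $\ell$ and put
$D_m=d^+((0,m\ell),(0,(m+1)\ell))$. Let $\mathcal I_\ell$ be the invariant
$\sigma$-field of the time shift by $\ell$. The averages of $D_m/\ell$
converge to $c_\ell=\E[D_0/\ell\mid\mathcal I_\ell]$, and $c_\ell\to\alpha_c$
in $L^1$. On the event $c_\ell<\alpha$, the variables
\[
Z_m=\sup_{r\ge0}\bigl[D_m+\dots+D_{m+r}-(A_{(m+r)\ell}-A_{m\ell})\bigr]
\]
are finite.

Consider those $m$ for which $Z_m<K$ and each of the $K$ steps before time
$m\ell$ has an arrival and no service attempt. The second condition is
independent of $(Z_m,\eps)$, so these $m$ have asymptotic frequency
\[
\bigl(\alpha(1-\beta)\bigr)^K\,\mathbb P(Z_0<K\mid\mathcal I_\ell).
\]
On the event $c_\ell<\alpha$ this is positive for some $K$. Thus there is an
$m$ with $N_{m\ell}>Z_m$. Lemma~\ref{lem:tail}(a) then gives, by induction on
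$r$,
\[
Q_{(m+r)\ell}(0)\le Q_{m\ell}(0)+D_m+\dots+D_{m+r-1}.
\]
So $\limsup Q_t(0)/t\le c_\ell$. Taking $\ell\to\infty$ along a subsequence,
we obtain $\limsup Q_t(0)/t\le\alpha_c$ almost surely on the event
$\alpha>\alpha_c$.

In particular, the queue is empty only finitely often.
Lemmas~\ref{lem:half} and~\ref{lem:tail}(b) now give
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}\frac{Q_t(xt)+(xt-L_t)_+}{t}\ge q(x).
\end{equation}
At $x=0$ this proves $N_t/t\to\alpha-\alpha_c$. For $x>V$ it forces $L_t<xt$
eventually, since $Q_t\le A_t$.

Let $0<x<V$. Choose $0<r<1$ such that $y=\alpha_cr+g(x,1-r)$ is close to
$q(x)$ and smaller than $\alpha$. For $0\le k\le n$ put
\[
x_k=\frac kn\,x,\qquad t_k=r+\frac kn(1-r),\qquad
y_k=\alpha_cr+\frac kn\,g(x,1-r).
\]
The difference $\alpha t_k-y_k$ is affine in $k/n$ and positive at both ends.
For large $n$ we therefore have $y_{k+1}<\alpha t_k$ for all $k<n$.
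Lemma~\ref{lem:tail}(a) and \eqref{eq:halfupper} give successively
$Q_{t_kt}(x_kt)\le y_kt+o(t)$. Hence $\limsup Q_t(xt)/t\le q(x)<\alpha$, and
$L_t>xt$ eventually. By \eqref{eq:lower}, $Q_t(xt)/t\to q(x)$. Subtracting
$Q_t(0)/t$ completes (ii).

(iii) By Lemma~\ref{lem:half} and (D3), $q$ lies between the functions $q$ of
the two constant fields. The claim follows from $\alpha_c=q(0)$ and
$q(V)=\alpha$. \qed

\section{Updates with a prescribed current}\label{sec:inverse}

\begin{theorem}\label{thm:inverse}
Let $0<p<1$. Let $J^*$ be continuous and concave on $[0,1]$, and suppose that
for some $\delta>0$
\begin{equation}\label{eq:hyp}
J^*\ge\Jp\ \text{ on }[0,1],\qquad
J^*\le(1-\delta)\Jb\ \text{ on }[1/4,1].
\end{equation}
For every $\eta>0$ there is a mixing homogeneous update with
$\mathbb P(\eps(0,0)=1)<\eta$ whose current-density relation equals $J^*$ on
$[1/4,1]$.
\end{theorem}

The ratio $\Jp/\Jb=(1-p\rho)/(1-\Jp)$ is bounded away from $1$ on $[1/4,1]$.
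So if $J$ is any concave function with $\Jp\le J\le\Jb$, then $(1-s)J+s\Jp$
satisfies \eqref{eq:hyp} for all $0<s\le1$. On $[1/4,1]$, the uniform closure
of the set of attainable relations is thus exactly the set allowed by
Lemma~\ref{lem:shape}.

The idea is that a thin strip of reversed pairs, moving with velocity $v$,
acts as a moving bottleneck. Sparse copies of it cut the graph of $J$ along a
line of slope $-v$ and change it very little elsewhere. We make countably many
such cuts, always staying above $J^*$.

\subsection{A single cut}

In this subsection $p=1$ is allowed. We call a field \emph{local} if it is of
one of two types:
\begin{itemize}
\item[(P)] it is deterministic and periodic in space and time;
\item[(S)] $\eps(u)$ is a fixed function of the translate of an i.i.d.\ field
by $u$, restricted to a box $[-R,R]^2$.
\end{itemize}
Let $\Lambda$ be the lattice of translations preserving its law. For type (P)
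we set $R=0$, and $J$ and $g$ refer to the field with a random offset. By
(D2), every offset has the same limit $g$. For both types, subadditivity along
$\Lambda$ and (D2) give a constant $C$ with
\begin{equation}\label{eq:mean}
\E\,d(u,u')\ge g(u'-u)-C\quad\text{for all }u,u'.
\end{equation}

For $B\subset\Z^2$, let $\eps\vee B$ be the field $\eps$ with its values on
$B$ set to $1$. We use the bounded differences inequality \cite{M}: if $Y$
depends on $n$ independent variables, each of which can change it by at most
$c$, then $\E e^{\theta(Y-\E Y)}\le e^{\theta^2nc^2/8}$. Take
$Y=d_{\eps\vee B}(u,u')$, with $B$ deterministic and time separation $T\ge1$.
It depends on $T+2R$ independent time slices, and by (D3) each can change it
by at most $2R+1$. Therefore
\begin{equation}\label{eq:conc}
\E e^{\theta(Y-\E Y)}\le e^{C_R\theta^2T}\qquad(\theta\in\mathbb R).
\end{equation}

\begin{lemma}\label{lem:cut}
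Let $\eps$ be local, with relation $J$. Let $v$ be rational and suppose that
$b-v\rho>\Jp(\rho)$ on $[0,1]$. Then there are local fields $\eps_n\ge\eps$ of
the same type such that the density of $\{\eps_n\ne\eps\}$ tends to $0$, and
their relations satisfy
\[
J_n(\rho)\le\min\{J(\rho),b-v\rho\},\qquad
J_n(\rho)\to\min\{J(\rho),b-v\rho\}\qquad(0<\rho<1).
\]
\end{lemma}

\begin{proof}
Let $g_\parallel$ and $d_\parallel$ refer to the parallel update. The
hypothesis says that $b>g_\parallel(v)$. If $b\ge g(v)$ we take
$\eps_n=\eps$, so assume $b<g(v)$.

\medskip\noindent\emph{Step 1: tuning one bottleneck.}
Take a large $P$ with $z=(vP,P)\in\Lambda$ and $\E\,d_\parallel(0,z)<bP$. By
(D1), these geodesics use only values of the field in the strip
\[
S=\{(j,t):|j-vt|\le(|v|+1)P\}.
\]
For $\Sigma\subset S$ invariant under translation by $z$, put
\[
\gamma(\Sigma)=\lim_{n\to\infty}\frac{\E\,d_{\eps\vee\Sigma}(0,nz)}{nP}
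=\inf_{n\ge1}\frac{\E\,d_{\eps\vee\Sigma}(0,nz)}{nP}.
\]
Then $\gamma(\emptyset)=g(v)>b>\gamma(S)$. The strip consists of finitely many
orbits of $z$. Adding one orbit affects one time step in $P$, so by (D3) it
lowers $\gamma$ by at most $1/P$. We can therefore fix $\Sigma$ such that
$\gamma=\gamma(\Sigma)$ satisfies
\begin{equation}\label{eq:gamma}
b-1/P\le\gamma<b.
\end{equation}

\medskip\noindent\emph{Step 2: paths near one bottleneck.}
Fix $0<\rho<1$ and $\eta>0$, and put
\[
a=\min\{J(\rho),\gamma-v\rho\}\in[0,1],\qquad \kappa=\min\{\rho,1-\rho\}.
\]
We subtract $\rho$ times the spatial displacement from the cost of each path,
and write $X(u,u')=d(u,u')-\rho\Delta$. By (D1), $X\ge\kappa|\Delta|$. We
claim that for all large $T$,
\begin{equation}\label{eq:block}
\E X_{\eps\vee\Sigma}(u,u')\ge(a-\eta)T
\quad\text{whenever }u'-u=(\Delta,T).
\end{equation}

This is clear if $|\Delta|>T/\kappa$. Otherwise all geodesics lie in a box of
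height $T$ and width $O(T)$. Consider the $O(T^4)$ distances between points of
this box, for the two fields $\eps$ and $\eps\vee\Sigma$. By \eqref{eq:conc},
with probability $1-o(1)$ uniformly in $u$ and $u'$, none of them falls more
than $T^{2/3}$ below its mean.

On this event, take a geodesic for $\eps\vee\Sigma$. Cut it just before the
first and just after the last edge whose cost was lowered by $\Sigma$. The
outer pieces have the same cost as in $\eps$. If there is no such edge, we
regard the whole path as an outer piece. By \eqref{eq:mean}, an outer piece of
duration $T'$ contributes at least
\[
J(\rho)T'-T^{2/3}-O(1)
\]
to $X$. The endpoints of the middle piece are within bounded distance of
$\Z z$. If its duration is $T'$, its displacement is $vT'+O(1)$. By (D2) and
the definition of $\gamma$ as an infimum, it contributes at least
\[
(\gamma-v\rho)T'-T^{2/3}-O(1).
\]
The total is at least $aT-o(T)$. Since $X\ge0$ always, \eqref{eq:block}
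follows.

\medskip\noindent\emph{Step 3: many distant bottlenecks.}
Call $B$ \emph{$W$-sparse} if it is a union of pieces at mutual distances
greater than $W$, each contained in a translate of $\Sigma$ by an element of
$\Lambda$. Let $W$ be large in terms of $T$ and $\kappa$. Then each box of
Step~2 meets at most one piece, so \eqref{eq:block} also holds for
$\eps\vee B$.

Put $\theta=\eta/(2C_R)$, and write $X=X_{\eps\vee B}$ for a deterministic
$W$-sparse $B$. Summing over the points $u'$ that are $T$ steps later than
$u$, we get from \eqref{eq:conc} and \eqref{eq:block}
\[
\sum_{u'}\bigl\|e^{-\theta X(u,u')}\bigr\|_2
\le\Bigl(\frac{2T}\kappa+1\Bigr)e^{-\theta(a-2\eta)T}
+\sum_{|\Delta|>T/\kappa}e^{-\theta\kappa|\Delta|}
\le e^{-\theta(a-3\eta)T},
\]
provided that $T$ was chosen large enough. We may also assume $T>2R$.

Now $X(0,(j,nT))$ is the minimum of $\sum_{k<n}X(u_k,u_{k+1})$ over
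intermediate points $u_k$ at times $kT$. For fixed points, the terms with even
$k$ are independent, and so are those with odd $k$. The Cauchy--Schwarz
inequality gives
\[
\E e^{-\theta X(0,(j,nT))}
\le\sum_{u_1,\dots,u_{n-1}}\ \prod_{k<n}
\bigl\|e^{-\theta X(u_k,u_{k+1})}\bigr\|_2
\le e^{-\theta(a-3\eta)nT}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:sparse}
\E\,d_{\eps\vee B}(0,(j,nT))\ge\rho j+(a-3\eta)nT
\quad\text{for all }j,n.
\end{equation}
By conditioning, this also holds for a random $W$-sparse set independent of
$\eps$ and $\xi$.

\medskip\noindent\emph{Step 4: placing the bottlenecks.}
For type (P), let $B_M=\bigcup_{k\in\Z}(\Sigma+(kM,0))$ with
$(M,0)\in\Lambda$. The function $g_M$ of the periodic field $\eps\vee B_M$
satisfies $g_M(v)\le\gamma<b$.

For type (S), declare each point $y\in\Z^2$ a seed with probability $M^{-4}$,
independently of everything else. Attach to it the piece
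\[
y+\bigl(\Sigma\cap\{0\le t<M^3P\}\bigr).
\]
Keep a piece if its distance from the pieces of all other seeds exceeds
$\sqrt M$, and let $B_M$ be the union of the kept pieces. Then $\eps\vee B_M$
is again of type (S).

The box $[0,M^{5/2}]^2$ contains a seed with probability $1-o(1)$. Let $y$ be
the first one in lexicographic order. Only $O(M^{7/2})$ positions can conflict
with it, so its piece is kept with probability $1-o(1)$. In that case (D2)
gives
\[
d_{\eps\vee B_M}(0,M^3z)\le
d_{\eps\vee(y+\Sigma)}(y,y+M^3z)+O(M^{5/2}).
\]
In every case the left side is $O(M^3)$. Since $y$ is independent of $\eps$
and $\xi$, equation \eqref{eq:inf} yields $g_M(v)\le\gamma+o(1)$. This is less
than $b$ for large $M$.

For both types, $B_M$ has density $O(1/M)$, and for any given $W$ it is
$W$-sparse once $M$ is large. By \eqref{eq:J} and (D3), the relation $J_M$ of
$\eps\vee B_M$ is at most $\min\{J(\rho),b-v\rho\}$. By \eqref{eq:sparse} and
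\eqref{eq:gamma},
\[
\liminf_{M\to\infty}J_M(\rho)\ge\min\{J(\rho),b-v\rho\}-1/P
\qquad(0<\rho<1).
\]
Let $P\to\infty$ and choose a diagonal sequence that converges at all rational
$\rho$. By concavity it converges throughout $(0,1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inverse}}

Write $F\succ J^*$ if $F\ge(1+s)J^*$ on $[1/4,1]$ for some $s>0$. We first
show that this relation is stable. Suppose that nonnegative concave functions
$F_n$ on $[0,1]$ converge on $(0,1)$ to some $F\succ J^*$. We claim that
$F_n\succ J^*$ for large $n$.

By \eqref{eq:hyp} and concavity, $J^*(\rho)/(1-\rho)$ increases to a finite
positive limit $\sigma$ as $\rho\to1$. Choose $\rho_1\in(1/4,1)$ with
$F(\rho_1)/(1-\rho_1)>(1+s/2)\sigma$. For large $n$ and $\rho\ge\rho_1$,
concavity gives
\[
F_n(\rho)\ge\frac{1-\rho}{1-\rho_1}F_n(\rho_1)
\ge(1+s/2)\sigma(1-\rho)\ge(1+s/2)J^*(\rho).
\]
On $[1/4,\rho_1]$ the convergence is uniform and $J^*$ is bounded away from
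zero. This proves the claim.

Enumerate the rational pairs $(v_k,b_k)$, $k\ge1$, for which
$b_k-v_k\rho>J^*(\rho)$ on $[0,1]$. The infimum of these lines is $J^*$, and
each of them satisfies the hypothesis of Lemma~\ref{lem:cut}. Start from
$\eps^{(0)}\equiv0$, whose relation is $J^{(0)}=\Jb\succ J^*$.

Suppose that $\eps^{(k-1)}$ is of type (S) with $J^{(k-1)}\succ J^*$. Then
also $\min\{J^{(k-1)},b_k-v_k\rho\}\succ J^*$. By Lemma~\ref{lem:cut} and the
stability just shown, there is a field $\eps^{(k)}\ge\eps^{(k-1)}$ of type
(S), with added density less than $2^{-k}\eta$, such that
\[
J^{(k)}\succ J^*,\qquad J^{(k)}(\rho)\le b_k-v_k\rho.
\]
It follows that $\inf_kJ^{(k)}=J^*$ on $[1/4,1]$.

Put $\eps=\sup_k\eps^{(k)}$. This is a translation-equivariant function of an
i.i.d.\ field, so it is stationary and mixing. Its density is less than
$\eta$. The cost of each path in $\eps^{(k)}$ decreases to its cost in $\eps$,
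and hence $d_{\eps^{(k)}}\downarrow d_\eps$. Both \eqref{eq:inf} and
\eqref{eq:J} are infima, and in \eqref{eq:J} rational $x$ suffice. They
therefore commute with the infimum over $k$, so the relation of $\eps$ is
exactly $\inf_kJ^{(k)}$. \qed

\section{Subphases with many plateaus}\label{sec:subphases}

\subsection{Stochastic hopping}

For $p<1$, equation \eqref{eq:known} gives
\[
g_\parallel(x)=\frac{1+x}2-\frac12\sqrt{(1-p)\Bigl(1-\frac{x^2}p\Bigr)}
\qquad(|x|\le p),
\]
and $g_\parallel(x)=x$ for $x\ge p$. Its derivative on $(0,p)$ is the sloping
part of the parallel profile in \cite{AS3}. We can flatten this slope on any
family of short intervals.

\begin{corollary}\label{cor:plateaus}
For each $0<p<1$ there is $w>0$ with the following property. Let
$U\subset(0,p)$ be an open set whose components are shorter than $w$. Then
there is a mixing homogeneous update such that, for $p\le\beta<1$ and
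$\alpha>p$, the plateaus are exactly the components of $U$ and the interval
$(p,\alpha)$. The density is $1$ on $(p,\alpha)$, and on a component $(x,x')$
it is
\[
\frac{g_\parallel(x')-g_\parallel(x)}{x'-x}.
\]
The density of reversed pairs can be made arbitrarily small.
\end{corollary}

\begin{proof}
Let $g_U$ be obtained from $g_\parallel$ by replacing its graph with the chord
over each component of $U$. It is convex, and its dual is
\[
J^*(\rho)=\inf_{x\notin U}\,[g_\parallel(x)-\rho x].
\]
The bracket is $1$-Lipschitz in $x$, so $\Jp\le J^*\le\Jp+w$. Taking $x=p$
also gives $J^*(\rho)\le p(1-\rho)$. Since
$p(1-\rho)/\Jb(\rho)\to1-p$ as $\rho\to1$, the upper bound in \eqref{eq:hyp}
holds near $\rho=1$. On the rest of $[1/4,1]$ it holds when $w$ is small.

Apply Theorem~\ref{thm:inverse}. For $\beta\ge p$ we have $\alpha_c=\max J$ by
\eqref{eq:ac}. The slopes of $g_U$ on $(0,\infty)$ are at least $1/2$, so
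\eqref{eq:q} gives $q=g_U$ there. For $\alpha>p$ it follows that $V=\alpha$.
The list of plateaus follows from the strict convexity of $g_\parallel$ on
$[0,p]$.
\end{proof}

Taking $k-1$ short intervals gives exactly $k$ plateaus. Taking the complement
of a Cantor set of measure zero with short gaps gives infinitely many, which
cover almost every point of the queue. For $\beta\ge p$, all these updates
have the same critical value $\alpha_c=(1-\sqrt{1-p})/2$.

For a pure staircase, let $k>p/w$ and remove from $(0,p)$ the multiples of
$p/k$. The identity $q=g_U$ does not involve $\alpha$. So for $\beta\ge p$ the
profile has exactly $i$ plateaus when
\[
g_\parallel\bigl((i-1)p/k\bigr)<\alpha\le g_\parallel(ip/k),
\qquad 1\le i\le k,
\]
and $k+1$ plateaus when $\alpha>p$. The divergent phase then has at least
$k+1$ subphases in the sense of \cite{AS3}.

\subsection{Deterministic hopping}

\begin{corollary}\label{cor:periodic}
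Let $p=1$. For every $k$ there is a deterministic order, periodic in space and
time, whose profile has at least $k$ plateaus whenever $\alpha\ge3/4$ and
$0.99\le\beta<1$.
\end{corollary}

\begin{proof}
For $p=1$ and periodic $\eps$, all edge costs are deterministic, and the
quotient of the graph by $\Lambda$ is finite. Each path in the quotient splits
into simple cycles and a remainder of bounded length. Consider a simple cycle
of cost $c$ whose lift has displacement $(\Delta,T)$. If $T=0$, then
$c-\rho\Delta\ge0$. If $T>0$, the cycle can be repeated indefinitely. By
\eqref{eq:J}, $J(\rho)$ is therefore the minimum of the finitely many affine
functions $(c-\rho\Delta)/T$ with $T>0$. Hence $g$ is piecewise linear.

The function
\[
F(\rho)=\begin{cases}\rho&(\rho\le1/2),\\
\frac12-\frac12\bigl(\rho-\frac12\bigr)^2&(\rho\ge1/2)\end{cases}
\]
is concave and lies between $\Jp(\rho)=\min\{\rho,1-\rho\}$ and
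$\Jb(\rho)=\rho$. Start from $\eps\equiv0$ and apply Lemma~\ref{lem:cut}, with
type (P), to finitely many rational lines above $F$. This gives periodic
fields whose relations $J_n$ converge to $F$ locally uniformly on $(0,1)$.

For $1/4\le x\le1/3$, the unique maximizer of $\rho x+F(\rho)$ is
$\rho=1/2+x$, and there $F\le15/32$. On the other hand,
$\alpha_c\ge0.49>15/32$ by \eqref{eq:ac}. By concavity, the maximizers of
$\rho x+J_n(\rho)$ converge to $1/2+x$, uniformly in these $x$. So for large
$n$ the truncation in \eqref{eq:q} is inactive on $[1/4,1/3]$. On this
interval, $q$ then equals the piecewise linear function $g$ of the $n$th
field, and converges uniformly to
\[
(1+x+x^2)/2\le13/18<\alpha.
\]
Thus $V>1/3$. Since the limit is strictly convex, the number of linear pieces
tends to infinity, and each piece belongs to a different plateau. Each offset
of a periodic field has positive probability, so Theorem~\ref{thm:profile}
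applies to every offset.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have separated the features of the divergent phase that hold for all
homogeneous updates from those that are special to the standard ones. The
profile is always a cut rarefaction wave, and the parallel and backward
updates bound the current, the critical line and the growth velocity. For
$p<1$ and at the densities that occur in the queue, the current is subject to
no further restriction, except possibly for relations that come arbitrarily
close to the backward one in ratio. In particular, no bound on the number of
plateaus or of subphases holds for all homogeneous updates.

Two questions remain open. For $\beta<p$ we have bounded the critical value of
a general update but have not computed it. Moreover, our exact plateaus for
$p<1$ use bottlenecks of unbounded length. We do not know whether a periodic
or finite-range order, such as the random shuffle, can produce an interior
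plateau when $p<1$.

\end{document}
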